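\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{proj}

\title{\LARGE\bf Truncated backpropagation through time\\ does not need a stable model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for training recurrent models on long sequences rely on stability of the model, which gradient descent does not preserve. We show that truncated backpropagation through time with two-sided context does not need this property. For data from a stable source with continuously distributed inputs, it suffices that the input can stabilize the linearized model and approximately reset its state. The expected gradient contributions then approach the gradient of the long-run loss exponentially fast away from both context boundaries, even if the model is chaotic. We verify these conditions for tanh networks with \emph{arbitrary} recurrent weights, driven by as little as one Gaussian input, provided that the input weights are nonzero and distinct up to sign. The proof uses Ax's transcendence theorem and extends to gated recurrent units with generic input weights. As a result, projected truncated training reaches an $\varepsilon$-stationary point from any initialization, using a number of samples polynomial in $1/\varepsilon$. For an explicit chaotic network, the full-sequence gradient diverges exponentially, and omitting either side of the context makes the sample cost of gradient estimation exponential in $1/\varepsilon$.
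\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) are trained by backpropagation through time (BPTT) \cite{Werbos} or, on long records, by its truncated version (TBPTT) \cite{Williams}. The usual justification for truncating is stability: if the model forgets its state, distant samples matter little, and the truncated gradient is close to the full one. Schiller and M\"uller \cite{SM} recently gave this argument a two-sided form. They surround the interval used for a parameter update with past and future context. For exponentially decaying state-transition Jacobians, they prove that the gradient error is exponentially small away from both ends of the context, which they call a gradient turnpike.

Stability, however, is a property of the weights, and the weights change during training. A standard RNN can be multistable or chaotic, and in the chaotic case its gradients diverge with the sequence length \cite{Mikhaeil}. There is then no useful full gradient to approximate. This leaves a basic question: does TBPTT optimize anything when the recurrent weights are not confined to a stable region?

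Existing analyses exclude this situation. Recursive identification projects the parameters onto stable predictors \cite{Ljung}. The results in \cite{Miller} assume contraction, and those in \cite{Burnin} assume incremental output stability. Local convergence of TBPTT is proved in \cite{Masse} near an optimum at which the model is stable, while \cite{Aicher} assumes that the expected \emph{norm} of the backpropagated signal decays geometrically. Guarantees based on overparameterization require a width that grows with the sequence length and keep the weights near their initialization \cite{AllenZhu}.

In optimal control, turnpike behavior does not require open-loop stability; it follows from controllability-type conditions \cite{Trelat}. We show that the same holds for gradients, with the random training input in the role of the control. The turnpike is now the gradient of the long-run loss, and it attracts the \emph{mean} of the gradient contributions, although their norms may explode (Theorem~\ref{thm:turnpike}). We then prove that tanh networks and gated recurrent units (GRUs) have the required controllability for every choice of recurrent weights (Theorem~\ref{thm:networks}). This yields convergence of TBPTT at a polynomial rate (Theorem~\ref{thm:learning}). No noise is injected into the model, and the algorithm does not know the input distribution. To our knowledge, this is the first convergence guarantee for TBPTT on such deterministic networks that allows arbitrary recurrent weights. Finally, an example shows that full BPTT and one-sided truncation can both fail to estimate the gradient efficiently in this setting (Proposition~\ref{prop:example}).

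Several ideas come from other fields. Averaging short adjoint runs of a chaotic system was proposed in \cite{Lea} and related to Ruelle's linear response formula \cite{Ruelle} in \cite{Eyink}. Linear response is known for systems with additive noise \cite{Galatolo}, and Hairer and Majda \cite{HairerMajda} derive it from a spectral gap obtained through a gradient inequality. We follow their route. Cancelling a state perturbation by a noise perturbation is the method of \cite{HairerMattingly}; see \cite{KNS,Shirikyan,Gao} for related discrete-time mixing theorems. In our problem, the same input also drives an unknown plant, and the estimates must hold uniformly over weights at which the network is not accessible. The accessibility theory of \cite{Albertini} does not cover those weights. We reach them through a theorem of Ax \cite{Ax}.

\section{Problem setting}

We use the truncation scheme of \cite{SM} and add a stochastic description of the data.

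\subsubsection*{Notation}
Time intervals contain only integers. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\ran$ for the range of a matrix, and $\osc\psi:=\max\psi-\min\psi$. Product spaces carry the sum of their metrics. The letter $c$ denotes positive constants that may change from line to line. They may depend on the model, the data source, and the parameter set, but not on the particular parameter, initial states, or time intervals.

\subsection{Long-run learning problem}

The data $(u_t,y_t)\in\R^m\times\R^p$ come from an unknown source whose state $\xi_t$ lies in a compact metric space $(\Xi,d)$:
\begin{equation}\label{eq:source}
\xi_{t+1}=F(\xi_t,u_t,e_t),\qquad y_t=H(\xi_t,u_t,e_t).
\end{equation}
Given the past, the input $u_t$ has a Lebesgue density $q(\cdot|\xi_t)$. The disturbances $e_t$ are identically distributed, each independent of $u_t$ and of the past. All maps are measurable.

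The model is a deterministic system
\begin{equation}\label{eq:model}
x_{t+1}=f(x_t,u_t;\theta),\qquad x_t\in\R^n,
\end{equation}
with stage loss $l_t(x;\theta):=l(x,u_t,y_t;\theta)$. The parameter $\theta$ ranges over a compact convex set $\Theta\subset\R^o$ with nonempty interior. With $x_0=0$, define
\begin{equation*}
L_T(\theta):=\frac1T\sum_{t=0}^{T-1}l_t(x_t;\theta),\qquad
L_\infty(\theta):=\lim_{T\to\infty}\E L_T(\theta).
\end{equation*}
The goal is to minimize the long-run loss $L_\infty$. Its existence and differentiability are part of what we prove.

\subsection{Two-sided truncation}

Let $\mathcal U=[a,b]$ be an update interval inside a context $\mathcal C=[r,s]$. The past and future extensions are $T_{\rm P}:=a-r$ and $T_{\rm F}:=s-b$. Let $\hat x_t$ solve \eqref{eq:model} on $\mathcal C$ from an initial state $\hat x_r$, and let $\hat A_t$ and $\hat B_t$ be the Jacobians of $f$ with respect to $x$ and $\theta$ along this solution. Starting from $\hat p_{s+1}=0$, TBPTT computes
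\begin{align}
\hat p_t&=\nabla_xl_t(\hat x_t;\theta)+\hat A_t^\top\hat p_{t+1},\label{eq:p}\\
\hat g_t&=\nabla_\theta l_t(\hat x_t;\theta)+\hat B_t^\top\hat p_{t+1},\label{eq:g}
\end{align}
and the update gradient $\widehat G_{\mathcal U}(\theta):=|\mathcal U|^{-1}\sum_{t\in\mathcal U}\hat g_t$. Full BPTT is the case $\mathcal U=\mathcal C=[0,T-1]$ with $\hat x_0=0$, in which $\widehat G_{\mathcal U}=\nabla L_T$.

Training runs through consecutive disjoint contexts of a single data stream and applies
\begin{equation}\label{eq:sgd}
\theta_{i+1}=\proj_\Theta\bigl(\theta_i-\eta\,\widehat G_{\mathcal U_i}(\theta_i)\bigr).
\end{equation}
The state $\hat x_r$ may be zero or any point of the state domain chosen from earlier data. Expectations concerning a single context are conditional on everything before time $r$. They are therefore functions of $(\hat x_r,\xi_r,\theta)$.

\section{Theoretical analysis}

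We first state the assumptions and establish the turnpike property. We then verify the assumptions for standard networks and derive the consequences for training.

\subsection{Preliminaries and main assumptions}

\begin{ass}[Stable data source]\label{ass:data}
There exist $\beta\in(0,1)$ and $L_0>0$ such that, for all arguments,
\begin{gather*}
d(F(\xi,u,e),F(\xi',u',e))\le\beta d(\xi,\xi')+L_0\|u-u'\|,\\
\|H(\xi,u,e)-H(\xi',u,e)\|\le L_0d(\xi,\xi'),\\
\bigl\|\sqrt{q(\cdot|\xi)}-\sqrt{q(\cdot|\xi')}\bigr\|_{L^2}\le L_0d(\xi,\xi'),\\
\|q(\cdot+h|\xi)-q(\cdot|\xi)\|_{L^1}\le L_0\|h\|.
\end{gather*}
The distributions $q(\cdot|\xi)$ have a common support $\mathcal S$. Each moment of $(u_t,y_t)$ given $\xi_t=\xi$ is bounded uniformly in $\xi$.
\end{ass}

For example, $u_t$ may be a Lipschitz function of $\xi_t$ plus nondegenerate Gaussian noise. Correlated inputs and closed-loop data are thus allowed, and the plant need not belong to the model class.

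\begin{ass}[Regularity]\label{ass:reg}
There is a compact convex set $\mathcal X\ni0$ with nonempty interior such that $f(\mathcal X,u;\theta)\subseteq\mathcal X$ for all $u\in\R^m$ and $\theta\in\Theta$. The maps $f$ and $l$ are $C^2$. For $(x,\theta)\in\mathcal X\times\Theta$, their derivatives of order at most two are bounded by a polynomial in $\|u\|+\|y\|$.
\end{ass}

The next two conditions replace stability of the model. Let $\phi_k(x,\bu;\theta)$ be the state reached from $x$ under the input word $\bu=(u_0,\dots,u_{k-1})$.

\begin{ass}[Stabilizability in the mean]\label{ass:stab}
There exists $N\ge1$ such that, for all $(x,\xi_0,\theta)\in\mathcal X\times\Xi\times\Theta$,
\begin{equation}\label{eq:stab}
\E\Bigl[\min_{K\in\R^{mN\times n}}\|D_x\phi_N+D_\bu\phi_N\,K\|\Bigr]<1,
\end{equation}
where the Jacobians are evaluated at $(x,\bu;\theta)$ and $\bu$ is generated by the source.
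\end{ass}

\begin{ass}[Resettability]\label{ass:reset}
For every $\theta\in\Theta$ and $\delta>0$, there are $k$ and $\bu\in\mathcal S^k$ with $\diam\phi_k(\mathcal X,\bu;\theta)<\delta$.
\end{ass}

The Jacobian decay assumed in \cite{SM}, imposed uniformly over inputs and parameters, implies both conditions, with $K=0$ in \eqref{eq:stab}. But \eqref{eq:stab} also holds whenever $\ran D_x\phi_N\subseteq\ran D_\bu\phi_N$ almost everywhere, however large $D_x\phi_N$ is. The gain $K$ and the resetting word appear only in the proofs.

For fixed disturbances $\be=(e_0,\dots,e_{k-1})$ and $\xi_0=\xi$, the word $\bu$ has density $Q_\xi(\bu):=\prod_{t<k}q(u_t|\xi_t)$. Uniformly in $\be$,
\begin{align}
\|\sqrt{Q_\xi}-\sqrt{Q_{\xi'}}\|_{L^2}&\le c\,d(\xi,\xi')&&\text{for all }k,\label{eq:Q1}\\
\|Q_\xi(\cdot+\mathbf h)-Q_\xi\|_{L^1}&\le c\|\mathbf h\|&&\text{for }k=N.\label{eq:Q2}
\end{align}
To see this, exchange one factor at a time and integrate from the last input to the first. In \eqref{eq:Q1}, factor $t$ contributes at most $L_0\beta^td(\xi,\xi')$. In \eqref{eq:Q2}, it contributes at most $L_0\|h_t\|+2L_0^2\sum_{j<t}\|h_j\|$. Here and below we use the Cauchy--Schwarz bound
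\begin{multline}\label{eq:CS}
\textstyle\int|\psi|\,|Q-Q'|\\
\le\|\sqrt Q-\sqrt{Q'}\|_{L^2}\bigl(\|\psi\|_{L^2(Q)}+\|\psi\|_{L^2(Q')}\bigr).
\end{multline}

Without stability, pathwise estimates grow exponentially with the context length. We record them first. Let $\ell_\theta(x,\xi):=\E[l_t(x;\theta)\,|\,\xi_t=\xi]$.

\begin{lem}\label{lem:apriori}
Under Assumptions~\ref{ass:data} and~\ref{ass:reg}, there exists $\Lambda>1$ such that, for every context $\mathcal C$ and $t\in\mathcal C$:
\begin{enumerate}
\item $\E\|\hat g_t\|^2\le\Lambda^{s-t+1}$;
\item the Lipschitz constant of $\theta\mapsto\hat g_t$ has expectation at most $\Lambda^{|\mathcal C|}$;
\item $\E\hat g_t$ is $\Lambda^{|\mathcal C|}$-Lipschitz in $(\hat x_r,\xi_r,\theta)$.
\end{enumerate}
Moreover, $\ell_\theta$ is bounded and Lipschitz, uniformly in $\theta$.
\end{lem}

\begin{proof}
Choose a polynomial $M_k\ge1$ in $\|u_k\|+\|y_k\|$ that bounds $D_xf$, $D_\theta f$, $\nabla_xl$, $\nabla_\theta l$ and their Lipschitz constants in $(x,\theta,y/L_0)$. We require this for $u=u_k$, $(x,\theta)\in\mathcal X\times\Theta$, and $\|y-y_k\|\le L_0\diam\Xi$. Let $\Pi:=\prod_{k\in\mathcal C}2M_k$. By successive conditioning, any fixed moment of a product of $j$ factors $2M_k$ is at most $c^j$.

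From \eqref{eq:p} and \eqref{eq:g}, both $\|\hat p_t\|$ and $\|\hat g_t\|$ are at most $M_t(1+\|\hat p_{t+1}\|)$. By induction, they are at most $\prod_{k=t}^s2M_k$, which gives 1).

Now perturb $(\hat x_r,\xi_r,\theta)$ by a distance $\delta$ while keeping $\bu$ and $\be$ fixed, and denote the resulting differences by $\Delta$. Since $\|\Delta\hat x_{k+1}\|\le M_k(\|\Delta\hat x_k\|+\delta)$, we have
\begin{equation}\label{eq:dx}
\|\Delta\hat x_k\|\le\Pi\delta.
\end{equation}
Therefore,
\begin{align*}
\|\Delta\hat p_k\|&\le M_k\|\Delta\hat p_{k+1}\|+M_k(\Pi\delta+\delta)(1+\Pi)\\
&\le M_k\bigl(\|\Delta\hat p_{k+1}\|+4\Pi^2\delta\bigr),
\end{align*}
and the same bound holds for $\|\Delta\hat g_k\|$. Hence $\|\Delta\hat g_t\|\le4\Pi^3\delta$, which gives 2). For 3), the density of $\bu$ changes as well. By \eqref{eq:Q1} and \eqref{eq:CS}, this adds at most $c^{|\mathcal C|}\delta$. The same two estimates over a single step give the claim on $\ell_\theta$.
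\end{proof}

\subsection{Gradient turnpike in the mean}

For fixed $\theta$, the pair $z_t=(x_t,\xi_t)$ is a Markov chain on $\mathcal Z:=\mathcal X\times\Xi$. Its transition operator is $P_\theta\psi(z):=\E[\psi(z_1)\,|\,z_0=z]$, and we usually omit the index $\theta$. For a Lipschitz function $\psi$ on $\mathcal Z$, let $[\psi]_x$ and $[\psi]_\xi$ be its Lipschitz constants in the two arguments, and let $[\psi]:=[\psi]_x+[\psi]_\xi$.

The next lemma shows that averaging over the input has the same effect on derivatives as applying the stabilizing gain, up to terms that can be controlled separately.

\begin{lem}\label{lem:ibp}
Under Assumptions~\ref{ass:data}--\ref{ass:stab}, there exists $\gamma<1$ such that, for all $\theta\in\Theta$, $k\ge0$, and Lipschitz $\psi$,
\begin{gather}
[P\psi]_x\le c[\psi]_x,\qquad [P^k\psi]_\xi\le\beta^k[\psi]_\xi+c\osc\psi,\label{eq:easy}\\
[P^N\psi]_x\le\gamma[\psi]_x+c[\psi]_\xi+c\osc\psi.\label{eq:key}
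\end{gather}
\end{lem}

\begin{proof}
After subtracting a constant, we may assume $|\psi|\le\osc\psi$. The first bound in \eqref{eq:easy} follows from $\E M_0\le c$. The second follows from the contraction of $F$, together with \eqref{eq:Q1} and \eqref{eq:CS}.

To prove \eqref{eq:key}, we first construct smooth gains. Write $\Phi=D_x\phi_N$ and $\Gamma=D_\bu\phi_N$, and fix $(x,\xi,\theta)$. The minimum in \eqref{eq:stab} is attained by the measurable function $K(\bu)=-\Gamma^\dagger\Phi$, where $\dagger$ denotes the pseudoinverse. Set $K$ to zero where $\|\bu\|+\|K(\bu)\|$ exceeds a large threshold, and then mollify it. Since $\|\Phi\|$ is integrable and $\bu$ has a density, dominated convergence yields a smooth, compactly supported $K$ with $\E\|\Phi+\Gamma K\|<1$.

With this function $K$ fixed, the expectation is continuous in $(x,\xi,\theta)$, by dominated convergence, \eqref{eq:Q1}, and \eqref{eq:CS}. By compactness, $\mathcal Z\times\Theta$ has a finite open cover such that, on each of its sets, one smooth compactly supported gain satisfies
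\begin{equation}\label{eq:gamma}
\E\|\Phi+\Gamma K\|\le\gamma<1.
\end{equation}

As $\mathcal X$ is convex, it suffices to prove \eqref{eq:key} along short segments $x+\tau v$, $\tau\in[0,\delta]$, $\|v\|=1$, on which a single gain $K$ satisfies \eqref{eq:gamma}. Fix $\xi$, $\theta$, and $\be$, and define
\begin{equation*}
\Psi(\tau,\bu):=\psi\bigl(\phi_N(x+\tau v,\bu;\theta),\xi_N\bigr),\quad Y(\bu):=K(\bu)v.
\end{equation*}
The source state $\xi_N$ is $c$-Lipschitz in $\bu$. Hence $\Psi$ is locally Lipschitz and differentiable almost everywhere. Its derivative in the direction $(1,Y)$ satisfies
\begin{equation}\label{eq:dir}
|\partial_\tau\Psi+Y^\top\nabla_\bu\Psi|\le[\psi]_x\|\Phi+\Gamma K\|+c[\psi]_\xi.
\end{equation}
To remove the second term on the left, write
\begin{equation*}
Y^\top\nabla_\bu\Psi=\operatorname{div}(\Psi Y)-\Psi\operatorname{div}Y.
\end{equation*}
For each $\tau$, the field $\Psi Y$ is Lipschitz with compact support. Express its partial derivatives as limits of difference quotients and move these onto $Q_\xi$. Then \eqref{eq:Q2} gives $|\int Q_\xi\operatorname{div}(\Psi Y)\,d\bu|\le c\sup\|\Psi Y\|$. Since only finitely many gains occur,
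\begin{equation}\label{eq:div}
\Bigl|\int Q_\xi\,Y^\top\nabla_\bu\Psi\,d\bu\Bigr|\le c\osc\psi.
\end{equation}
The increment of $P^N\psi$ along the segment equals the average over $\be$ of $\int_0^\delta\!\int Q_\xi\,\partial_\tau\Psi\,d\bu\,d\tau$. By \eqref{eq:gamma}--\eqref{eq:div}, its modulus is at most $\delta$ times the right-hand side of \eqref{eq:key}.
\end{proof}

Resettability now removes the remaining terms.

\begin{lem}\label{lem:gap}
Under Assumptions~\ref{ass:data}--\ref{ass:reset}, there exists $\lambda\in(0,1)$ such that $[P_\theta^k\psi]\le c\lambda^k[\psi]$ for all $\theta\in\Theta$, $k\ge0$, and Lipschitz $\psi$.
\end{lem}

\begin{proof}
Let $[\psi]_*:=[\psi]_x+A[\psi]_\xi$. For sufficiently large $A$, Lemma~\ref{lem:ibp} gives $[P^N\psi]_*\le\gamma_0[\psi]_*+c\osc\psi$ with $\gamma_0<1$. Since $P$ does not increase the oscillation, iterating this bound and using \eqref{eq:easy} yields some $\gamma_1<1$ with
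\begin{equation}\label{eq:LY}
[P^k\psi]\le c\gamma_1^k[\psi]+c\osc\psi\le c[\psi],\qquad k\ge0.
\end{equation}

We claim that $\osc P^k\psi\to0$ for fixed $\theta$ and $\psi$. The maxima of $P^k\psi$ decrease to a limit $m_+$, and the minima increase to a limit $m_-$. By \eqref{eq:LY} and the Arzel\`a--Ascoli theorem, a subsequence of $P^k\psi$ converges uniformly to a Lipschitz function $\psi_*$. For every $j\ge0$, the function $P^j\psi_*$ has maximum $m_+$ and minimum $m_-$.

Given $\delta>0$, take a word $\bu_*$ from Assumption~\ref{ass:reset}. Prepend inputs from $\mathcal S$ until its length $j$ satisfies $\beta^j\diam\Xi<\delta$. The word still resets the model because $\mathcal X$ is invariant. Choose $z_\pm$ with $P^j\psi_*(z_\pm)=m_\pm$. As $m_\pm$ are the extreme values of $\psi_*$, the chain started at $z_\pm$ satisfies $\psi_*(z_j)=m_\pm$ almost surely. Fix $\be$ for which both statements hold almost surely in $\bu$. Every neighborhood of $\bu_*$ has positive probability under both input densities. By continuity, $\psi_*$ takes the values $m_\pm$ at the two states reached from $z_\pm$ under $(\bu_*,\be)$. These states are within distance $2\delta$, so $m_+-m_-\le2\delta[\psi_*]$. Letting $\delta\to0$ proves the claim.

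The set $\mathcal B:=\{\psi:[\psi]\le1,\ \min\psi=0\}$ is compact in the uniform norm. The functions $(\theta,\psi)\mapsto\osc P_\theta^k\psi$ are continuous on $\Theta\times\mathcal B$ by \eqref{eq:dx}, and they decrease to zero. By Dini's theorem, $\osc P_\theta^k\psi\le\varepsilon_k[\psi]$ with $\varepsilon_k\to0$ independent of $\theta$ and $\psi$. Applying \eqref{eq:LY} to $P^k\psi$ gives
\begin{equation*}
[P^{2k}\psi]\le c(\gamma_1^k+\varepsilon_k)[\psi]\le\tfrac12[\psi]
\end{equation*}
for a fixed large $k$. Iterating this and using \eqref{eq:LY} once more proves the lemma.
\end{proof}

The intervals $[\min P^k\psi,\max P^k\psi]$ are nested. By Lemma~\ref{lem:gap}, they shrink to a number $\pi_\theta(\psi)$, and
\begin{equation}\label{eq:mix}
\|P^k\psi-\pi_\theta(\psi)\|_\infty\le c\lambda^k[\psi].
\end{equation}
The functional $\pi_\theta$ is linear with $|\pi_\theta(\psi)|\le\|\psi\|_\infty$, so it extends to uniform limits of Lipschitz functions.

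\begin{thm}[Gradient turnpike in the mean]\label{thm:turnpike}
Let Assumptions~\ref{ass:data}--\ref{ass:reset} hold. Then $L_\infty$ exists, does not depend on the initial states, and satisfies $\E|L_T(\theta)-L_\infty(\theta)|^2\le c/T$. It is differentiable on $\Theta$, and $\nabla L_\infty$ is H\"older continuous with some exponent $\alpha\in(0,1)$. Moreover, there exist $K_{\rm P},K_{\rm F}>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:turnpike}
\|\E\hat g_t(\theta)-\nabla L_\infty(\theta)\|\le K_{\rm P}\rho^{t-r}+K_{\rm F}\rho^{s-t}
\end{equation}
for every context $[r,s]$, all $t\in[r,s]$, and all $(\hat x_r,\xi_r,\theta)\in\mathcal Z\times\Theta$.
\end{thm}

\begin{proof}
Since $\E L_T=T^{-1}\sum_{t<T}P^t\ell_\theta(z_0)$, the bound \eqref{eq:mix} gives $L_\infty(\theta)=\pi_\theta(\ell_\theta)$. It also shows that, given the data up to time $t$, the expected loss at time $t+k$ is within $c\lambda^k$ of $L_\infty$ for $k\ge1$. Expanding the square then gives $\E|L_T-L_\infty|^2\le c/T$.

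Let $\bar g_j(z)$ be the expectation of $\hat g_0$ for the context $[0,j]$ started at $z$. The contribution $\hat g_t$ depends only on $\hat x_t$ and the data on $[t,s]$. By the Markov property,
\begin{equation}\label{eq:markov}
\E\hat g_t=(P^{t-r}\bar g_{s-t})(\hat x_r,\xi_r).
\end{equation}

We first treat the future boundary. Extending the context from $[0,j-1]$ to $[0,j]$ adds to $\hat g_0$ the product of $\hat B_0^\top$ and the gradient of $l_j(\hat x_j;\theta)$ with respect to $\hat x_1$. The law of the data does not depend on the model state, and the bounds in the proof of Lemma~\ref{lem:apriori} permit differentiation under the expectation. Conditioning on $(u_0,e_0)$ therefore gives
\begin{equation*}
\bar g_j(z)-\bar g_{j-1}(z)=\E\bigl[\hat B_0^\top\nabla_x(P^{j-1}\ell_\theta)(z_1)\bigr].
\end{equation*}
By Lemma~\ref{lem:gap}, the gradient on the right has norm at most $c\lambda^j$ in the interior of $\mathcal X$, and hence on $\mathcal X$ by continuity. Thus $\bar g_j$ converges to a function $\bar g_\infty$, with
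\begin{equation}\label{eq:future}
\|\bar g_j-\bar g_\infty\|_\infty\le c\lambda^j.
\end{equation}

For the past boundary, define $G(\theta):=\pi_\theta(\bar g_\infty)$. Lemma~\ref{lem:apriori} gives $[\bar g_i]\le c\Lambda^i$. We approximate both $\bar g_j$ and $\bar g_\infty$ by $\bar g_i$ using \eqref{eq:future}, and apply \eqref{eq:mix} to $\bar g_i$. For all $i,j,k\ge0$, this yields
\begin{equation*}
\|P^k\bar g_j-G(\theta)\|_\infty\le c(\lambda^j+\lambda^i+\Lambda^i\lambda^k).
\end{equation*}
Define $\iota\in(0,1)$ by $\Lambda^\iota\lambda=\lambda^\iota$, and choose $i=\lfloor\iota k\rfloor$ and $\rho=\lambda^\iota$. The right-hand side is then at most $c(\rho^j+\rho^k)$. By \eqref{eq:markov}, this is \eqref{eq:turnpike} with $G$ in place of $\nabla L_\infty$.

Averaging this estimate over the context $[0,T-1]$ shows that $\|\nabla\E L_T-G\|\le c/T$ uniformly on $\Theta$. As $\E L_T\to L_\infty$, it follows that $\nabla L_\infty=G$. Finally, \eqref{eq:turnpike} with $t-r=s-t=k$ and Lemma~\ref{lem:apriori} give
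\begin{equation*}
\|G(\theta)-G(\theta')\|\le c\rho^k+\Lambda^{2k+1}\|\theta-\theta'\|,\qquad k\ge0.
\end{equation*}
Balancing the two terms proves H\"older continuity with $\alpha=\log(1/\rho)/\log(\Lambda^2/\rho)$.
\end{proof}

The bound \eqref{eq:turnpike} has the same form as the turnpike in \cite{SM}, but its mechanism is different. The past context lets the \emph{distribution} of the state settle, even if individual trajectories never merge. The future context can be cut off because distant terms \emph{cancel in the mean}, even if each realization is large.

\begin{cor}[Update gradient]\label{cor:update}
Under Assumptions~\ref{ass:data}--\ref{ass:reset}, we have $\E\|\widehat G_{\mathcal U}\|^2\le\Lambda^{|\mathcal U|+T_{\rm F}}$ and
\begin{equation*}
\|\E\widehat G_{\mathcal U}-\nabla L_\infty\|\le\epsilon_G:=\frac{K_{\rm P}\rho^{T_{\rm P}}+K_{\rm F}\rho^{T_{\rm F}}}{(1-\rho)|\mathcal U|}.
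\end{equation*}
If $\overline G$ is the average of $\widehat G_{\mathcal U}$ over $J$ disjoint contexts of the same shape, then, for each $\theta\in\Theta$,
\begin{equation}\label{eq:mse}
\E\|\overline G-\nabla L_\infty\|^2\le2\epsilon_G^2+2\Lambda^{|\mathcal U|+T_{\rm F}}/J.
\end{equation}
\end{cor}

\begin{proof}
The first two bounds follow by averaging Lemma~\ref{lem:apriori} and \eqref{eq:turnpike} over $\mathcal U$. For \eqref{eq:mse}, split each update gradient into its conditional mean and a remainder. The means are within $\epsilon_G$ of $\nabla L_\infty$, and the remainders are orthogonal martingale differences.
\end{proof}

\subsection{Networks with arbitrary recurrent weights}

To apply Theorem~\ref{thm:turnpike} throughout training, we need Assumptions~\ref{ass:stab} and~\ref{ass:reset} at every state and every parameter. We consider the tanh network
\begin{equation}\label{eq:rnn}
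x^+=\tanh(Wx+Vu+w)
\end{equation}
and the GRU \cite{Cho}
\begin{equation}\label{eq:gru}
\begin{aligned}
x^+&=(1-\mathsf z)\odot x+\mathsf z\odot\mathsf h,\\
\mathsf z&=\operatorname{sig}(W_{\mathsf z}x+V_{\mathsf z}u+w_{\mathsf z}),\\
\mathsf r&=\operatorname{sig}(W_{\mathsf r}x+V_{\mathsf r}u+w_{\mathsf r}),\\
\mathsf h&=\tanh(W_{\mathsf h}(\mathsf r\odot x)+V_{\mathsf h}u+w_{\mathsf h}).
\end{aligned}
\end{equation}
Here $\operatorname{sig}$ is the logistic function and $\odot$ is the entrywise product. With an affine output and squared loss, both models satisfy Assumption~\ref{ass:reg} for $\mathcal X=[-1,1]^n$.

\begin{thm}[Cancellation of state perturbations]\label{thm:networks}
Suppose that one of the following holds:
\begin{enumerate}
\item the model is \eqref{eq:rnn}, the rows of $V$ are nonzero and distinct up to sign, and $N=n+1$;
\item the model is \eqref{eq:gru}, the $3n$ rows of $V_{\mathsf z},V_{\mathsf r},V_{\mathsf h}$ are linearly independent over $\mathbb Q$, and $N=n$.
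\end{enumerate}
Then, for all recurrent weights, all biases, and all $x\in\mathcal X$,
\begin{equation}\label{eq:range}
\ran D_x\phi_N\subseteq\ran D_\bu\phi_N\quad\text{for almost every }\bu.
\end{equation}
If the condition on the input weights holds throughout $\Theta$, then Assumption~\ref{ass:stab} is satisfied, and so is Assumption~\ref{ass:reset} when $\mathcal S=\R^m$.
\end{thm}

For \eqref{eq:rnn}, the claim would follow from linear algebra if the activation slopes at different times could be chosen independently. They cannot, because each input also changes all later states. The next lemma lets us show that no polynomial identity detects this dependence.

We use the following form of Ax's theorem \cite[Thm.~3]{Ax}. Let $h_1,\dots,h_k$ be analytic functions on $\R^N$ that are $\mathbb Q$-linearly independent modulo constants. Then the field $\mathbb C(h_1,\dots,h_k,e^{h_1},\dots,e^{h_k})$ has transcendence degree at least $k+\varrho$ over $\mathbb C$, where $\varrho$ is the maximal rank of the Jacobian of $(h_1,\dots,h_k)$.

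\begin{lem}\label{lem:ax}
Let $h_1,\dots,h_k$ be analytic functions of $\sigma\in\R^N$ that are $\mathbb Q$-linearly independent modulo constants and whose Jacobian has rank $N$. If each $h_j$ is algebraic over $\mathbb C(\sigma,e^{h_1},\dots,e^{h_k})$, then $e^{h_1},\dots,e^{h_k}$ are algebraically independent over $\mathbb C$.
\end{lem}

\begin{proof}
Adjoining the $h_j$ to $\mathbb C(\sigma,e^{h_1},\dots,e^{h_k})$ does not change its transcendence degree. By Ax's theorem, this degree is at least $k+N$. The $k+N$ generators are therefore algebraically independent.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:networks}:}
We first prove case 1). Choose $v\in\R^m$ outside countably many hyperplanes, so that $k^\top Vv=0$ implies $k^\top V=0$ for all $k\in\mathbb Q^n$. The entries of $\omega:=Vv$ then have distinct nonzero moduli. For any real $a_1,\dots,a_n$, the functions
\begin{equation}\label{eq:indep}
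1,\ \sech^2(a_1+\omega_1\sigma),\ \dots,\ \sech^2(a_n+\omega_n\sigma)
\end{equation}
of $\sigma\in\R$ are linearly independent, because their exponential rates as $\sigma\to\infty$ are distinct.

\emph{Step 1: Parameterizing the slopes.}
Let the rows of $[W\ V]$ indexed by $\mathcal I$ form a basis of the $\mathbb Q$-span of all its rows. Every entry of the preactivation $\zeta=Wx+Vu+w$ is then a fixed rational combination of the entries $\zeta^i$, $i\in\mathcal I$, plus a constant. Let $d_0$ be a common denominator of the coefficients, and set $\chi:=(\exp(2\zeta^i/d_0))_{i\in\mathcal I}$. Each $e^{2\zeta^j}$ is a positive multiple of a Laurent monomial in $\chi$. Hence
\begin{equation*}
\operatorname{diag}(\sech^2\zeta)=\mathcal D(\chi)
\end{equation*}
for a fixed rational matrix function $\mathcal D$ that has no poles on the positive orthant. With $D_t:=\mathcal D(\chi_t)$, the Jacobians of $x_{n+1}$ with respect to $x_1$ and $(u_1,\dots,u_n)$ are
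\begin{align*}
\Phi&=D_nW\cdots D_1W,\\
\Gamma&=[\,D_nW\cdots D_2WD_1V,\ \dots,\ D_nWD_{n-1}V,\ D_nV\,].
\end{align*}

\emph{Step 2: Independent slopes.}
For now, treat $\chi_1,\dots,\chi_n$ as free positive vectors. Define the subspaces $E_{n+1}:=\R^n$ and
\begin{equation*}
E_t:=W^\top\bigl(D_tE_{t+1}\cap\ker V^\top\bigr),\qquad t=n,\dots,1.
\end{equation*}
The space $E_{t+1}$ depends only on $\chi_{t+1},\dots,\chi_n$. If it contains some $p\ne0$, then the rational function $\chi\mapsto V^\top\mathcal D(\chi)p$ is not identically zero. Indeed, at $\zeta=w+\omega\sigma$, its inner product with $v$ is $\sum_i\omega_ip_i\sech^2(w_i+\omega_i\sigma)$, a nontrivial combination of \eqref{eq:indep}. Thus $\dim E_t<\dim E_{t+1}$ for almost every $\chi_t$. By Fubini's theorem, $E_1=\{0\}$ almost everywhere.

Suppose that $\Gamma^\top p_{n+1}=0$, and set $p_t:=W^\top D_tp_{t+1}$. Then $V^\top D_tp_{t+1}=0$ for all $t$, so $p_t\in E_t$ by induction. In particular, $\Phi^\top p_{n+1}=p_1\in E_1$. It follows that $\ran\Phi\subseteq\ran\Gamma$ almost everywhere. Let $\varrho$ be the maximal rank of $[\Phi\ \Gamma]$ over the orthant, which is attained almost everywhere. We conclude that some $\varrho\times\varrho$ minor $\mathfrak m$ of $\Gamma$ is a nonzero rational function of $(\chi_1,\dots,\chi_n)$. Moreover, $\ran\Phi\subseteq\ran\Gamma$ at \emph{every} point where $\mathfrak m\ne0$.

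\emph{Step 3: Actual trajectories.}
Fix $x_0=x$ and apply the inputs $u_t=\sigma_tv$ for $t\in[0,n]$. The preactivations $\zeta_t$ are analytic in $\sigma\in\R^{n+1}$. We claim that the functions $\zeta_t^i$ with $i\in\mathcal I$ and $t\in[1,n]$ are $\mathbb Q$-linearly independent modulo constants.

Suppose that $\sum_{t=1}^nk_t^\top\zeta_t$ is constant, where the $k_t\in\mathbb Q^n$ are supported on $\mathcal I$ and not all zero. Let $j$ be the last index with $k_j\ne0$, and set $k_0:=0$. Differentiating with respect to $\sigma_j$ gives $k_j^\top\omega=0$, and hence $k_j^\top V=0$. Differentiating with respect to $\sigma_{j-1}$ gives
\begin{equation*}
k_j^\top WD_{j-1}\omega+k_{j-1}^\top\omega=0.
\end{equation*}
As a function of $\sigma_{j-1}$, the left-hand side is a combination of the functions \eqref{eq:indep}, so $k_j^\top W=0$. Thus $k_j^\top[W\ V]=0$, which contradicts the choice of $\mathcal I$.

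Add entries of $\zeta_0$ to this family to obtain a basis, modulo constants, of the $\mathbb Q$-span of all entries of $\zeta_0,\dots,\zeta_n$. Multiply the basis by $2/d_0$ and call the result $h_1,\dots,h_k$. Its Jacobian has rank $n+1$, because that of $(\zeta_0^1,\dots,\zeta_n^1)$ is triangular with diagonal entries $\omega_1\ne0$. Each $e^{2\zeta_t^j}$ is algebraic over $\mathbb F:=\mathbb C(e^{h_1},\dots,e^{h_k})$, and hence so is each entry of each state. Since $\zeta_t=Wx_t+\omega\sigma_t+w$, every $h_j$ is algebraic over $\mathbb F(\sigma)$.

By Lemma~\ref{lem:ax}, the entries of $\chi_1,\dots,\chi_n$ are algebraically independent. Therefore $\mathfrak m$ is nonzero along some trajectory from $x$. Being analytic in $\bu\in\R^{mN}$, it is nonzero for almost every $\bu$. For those words,
\begin{equation*}
\ran D_x\phi_N\subseteq\ran\Phi\subseteq\ran\Gamma\subseteq\ran D_\bu\phi_N,
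\end{equation*}
which proves \eqref{eq:range}. For resettability, note that $f(x,\sigma v;\theta)\to\operatorname{sign}(\omega)$ as $\sigma\to\infty$, uniformly in $x\in\mathcal X$.

\emph{Step 4: The GRU.}
Choose $v$ such that the $3n$ entries of $\omega_{\mathsf z}=V_{\mathsf z}v$, $\omega_{\mathsf r}=V_{\mathsf r}v$, and $\omega_{\mathsf h}=V_{\mathsf h}v$ are $\mathbb Q$-linearly independent. Apply $u_t=\sigma_tv$ for $t\in[0,n-1]$. Each preactivation at time $t$ equals one of these entries times $\sigma_t$, plus a bounded term. A nontrivial rational combination of preactivations is thus unbounded in the last $\sigma_t$ that it involves. The preactivations of $\mathsf z$ supply a triangular Jacobian of rank $n$, and all preactivations are polynomials in $\sigma$ and the gate values. By Lemma~\ref{lem:ax}, the entries of $(\mathsf z_t,\mathsf r_t,\mathsf h_t)_{t<n}$ are algebraically independent.

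For fixed $x$, the chain rule expresses $\det D_\sigma\phi_n$ as a polynomial in these entries. It suffices to show that this polynomial is nonzero. Substitute $\mathsf r_t=0$ and $\mathsf h_t=\mathsf h$, and let $\mathsf z_t$ be $\epsilon$ times the $(t+1)$st unit vector. All states are then $x+O(\epsilon)$, and all state Jacobians are $I+O(\epsilon)$. The determinant equals
\begin{equation*}
\epsilon^n\prod_{i=1}^n\bigl((\mathsf h^i-x^i)\omega_{\mathsf z}^i+(1-(\mathsf h^i)^2)\omega_{\mathsf h}^i\bigr)+O(\epsilon^{n+1}),
\end{equation*}
which is nonzero for suitable $\mathsf h$ and small $\epsilon>0$. By analyticity, $D_\bu\phi_n$ has rank $n$ almost everywhere.

Finally, apply the word $(\sigma v,-\sigma v)$ and let $\sigma\to\infty$. In the limit, each coordinate is overwritten by a fixed sign in one of the two steps and left unchanged in the other. The convergence is uniform in $x$, which proves resettability. \hfill$\blacksquare$

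\begin{rem}[Input weights]\label{rem:V}
The row condition in case 1) is the classical one from \cite{Albertini,Sontag}. It cannot be dropped from \eqref{eq:range}: for $W=I$ and $w=x=0$, any violation produces a state perturbation that no input cancels. It is also easy to maintain during training. It holds on the convex set $V_{11}\ge\delta$, $V_{i+1,1}-V_{i1}\ge\delta$ for any $\delta>0$, and reordering neurons and flipping their signs brings every network into this set with $\delta=0$. In contrast, accessibility requires $\operatorname{rank}[W\ V]=n$, which fails at $W=0$ whenever $m<n$. For the GRU, almost every fixed choice of input weights satisfies case 2).
\end{rem}

\subsection{Implications for learning}

By Corollary~\ref{cor:update}, a longer context reduces the bias exponentially and increases the variance at most exponentially. A logarithmic context therefore balances the two at polynomial cost. We measure stationarity by
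\begin{equation*}
\mathcal R(\theta):=\|\theta-\proj_\Theta(\theta-\nabla L_\infty(\theta))\|.
\end{equation*}
This residual vanishes exactly at the stationary points of $L_\infty$ on $\Theta$. It equals $\|\nabla L_\infty(\theta)\|$ when the projection is inactive.

\begin{thm}[Convergence without stability]\label{thm:learning}
Let Assumptions~\ref{ass:data}--\ref{ass:reset} hold. Perform $I$ iterations of \eqref{eq:sgd} from any $\theta_0\in\Theta$, with $\eta=I^{-1/2}$ and $T_{\rm P}=T_{\rm F}=|\mathcal U|=k\ge1$. Then
\begin{equation}\label{eq:rate}
\frac1I\sum_{i=0}^{I-1}\E\,\mathcal R(\theta_i)^2\le c\bigl(\rho^k+I^{-\alpha/4}+\Lambda^{2k}I^{-1/4}\bigr).
\end{equation}
The bound tends to zero whenever $k\to\infty$ and $k/\log I\to0$. For $k=\lceil\log I/(16\log\Lambda)\rceil$ and $I\ge2$, it is at most $cI^{-\kappa}$ for some $\kappa>0$.
\end{thm}

\begin{proof}
We adapt the Moreau envelope argument of \cite{Davis} to a H\"older continuous gradient. Let $\mu:=I^{-1/4}$ and
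\begin{equation*}
\mathcal M(\theta):=\min_{\vartheta\in\Theta}\Bigl\{L_\infty(\vartheta)+\frac{\|\vartheta-\theta\|^2}{2\mu}\Bigr\}.
\end{equation*}
Let $\vartheta_i$ be a measurably chosen minimizer at $\theta_i$, and set $\delta_i:=(\theta_i-\vartheta_i)/\mu$. Since $L_\infty$ is Lipschitz, comparison with $\vartheta=\theta_i$ gives $\|\delta_i\|\le c$. First-order optimality reads
\begin{equation*}
(\nabla L_\infty(\vartheta_i)-\delta_i)^\top(\theta-\vartheta_i)\ge0,\qquad\theta\in\Theta.
\end{equation*}
Taking $\theta=\theta_i$ gives $\nabla L_\infty(\vartheta_i)^\top\delta_i\ge\|\delta_i\|^2$. The same inequality states that $\vartheta_i=\proj_\Theta(\vartheta_i-\nabla L_\infty(\vartheta_i)+\delta_i)$. As the projection is nonexpansive, $\mathcal R(\vartheta_i)\le\|\delta_i\|$. H\"older continuity and $\|\theta_i-\vartheta_i\|\le c\mu$ then give
\begin{equation}\label{eq:res}
\mathcal R(\theta_i)\le\|\delta_i\|+c\mu^\alpha.
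\end{equation}

Using $\vartheta_i$ as a candidate in $\mathcal M(\theta_{i+1})$, and nonexpansiveness again, we obtain
\begin{equation*}
\mathcal M(\theta_{i+1})\le\mathcal M(\theta_i)-\eta\,\widehat G_{\mathcal U_i}^\top\delta_i+\frac{\eta^2}{2\mu}\|\widehat G_{\mathcal U_i}\|^2.
\end{equation*}
Condition on the past before context $i$, which determines $\theta_i$ and $\delta_i$. By Corollary~\ref{cor:update}, the conditional mean of $\widehat G_{\mathcal U_i}$ is within $c(\rho^k+\mu^\alpha)$ of $\nabla L_\infty(\vartheta_i)$, and its second moment is at most $\Lambda^{2k}$. Hence
\begin{align*}
\eta\,\E\|\delta_i\|^2\le{}&\E\mathcal M(\theta_i)-\E\mathcal M(\theta_{i+1})\\
&+c\eta(\rho^k+\mu^\alpha)+\eta^2\Lambda^{2k}/(2\mu).
\end{align*}
The values of $\mathcal M$ lie between the minimum and the maximum of $L_\infty$ on $\Theta$. Summing over $i$, dividing by $\eta I$, and applying \eqref{eq:res} proves \eqref{eq:rate}. For the stated logarithmic $k$, we have $\Lambda^{2k}\le\Lambda^2I^{1/8}$, and $\rho^k$ is at most a negative power of $I$.
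\end{proof}

The run uses $3kI$ samples. A uniformly chosen iterate is thus $\varepsilon$-stationary in mean square after a number of samples polynomial in $1/\varepsilon$. By Theorem~\ref{thm:networks}, this applies to the network \eqref{eq:rnn} with a single Gaussian input. The matrix $W$ may range over a ball of any radius, and $V$ over a bounded part of the set in Remark~\ref{rem:V}. The choice $k=\lceil\sqrt{\log I}\,\rceil$ gives convergence without knowledge of any constants.

A related guarantee holds when a finite record is reused.

\begin{cor}[Fixed data record]\label{cor:record}
Let Assumptions~\ref{ass:data}--\ref{ass:reset} hold. For large $T$, let $k=\lceil\log T/(12\,o\log\Lambda)\rceil$. Form $\overline G$ from $J=\lfloor T/(3k)\rfloor$ disjoint zero-initialized contexts with $T_{\rm P}=T_{\rm F}=|\mathcal U|=k$. Then, for some $\kappa'>0$,
\begin{equation*}
\E\sup_{\theta\in\Theta}\|\overline G(\theta)-\nabla L_\infty(\theta)\|\le cT^{-\kappa'}.
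\end{equation*}
\end{cor}

\begin{proof}
For $\delta=T^{-1/(2o)}$, the set $\Theta\subset\R^o$ has a $\delta$-net with at most $c\sqrt T$ points. By the decomposition in the proof of Corollary~\ref{cor:update}, the expected maximal error on the net is at most $\epsilon_G+(c\sqrt T\Lambda^{2k}/J)^{1/2}$. By Lemma~\ref{lem:apriori} and H\"older continuity, passing from the net to $\Theta$ adds at most $\Lambda^{3k}\delta+c\delta^\alpha$. Since $\Lambda^{3k}\le\Lambda^3T^{1/(4o)}$, all terms decay polynomially in $T$.
\end{proof}

With high probability, any parameter at which the averaged truncated gradient is small is therefore nearly stationary for $L_\infty$. This holds regardless of the optimizer and the number of passes used to find it.

\section{A chaotic example}

In the stable case, full BPTT is the reference that truncation approximates, and a long update interval can replace the context extensions. Both statements can fail without stability. Let $\overline G$ be the average over $J$ disjoint zero-initialized contexts of the same shape.

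\begin{prop}[Necessity of two-sided truncation]\label{prop:example}
There exist a tanh network with scalar input and a data source satisfying Assumptions~\ref{ass:data}--\ref{ass:reset}, and a parameter at which the following hold.
\begin{enumerate}
\item If $|\mathcal U|+T_{\rm F}\ge2$, then, with probability at least $4/5$,
\begin{equation*}
\|\overline G-\nabla L_\infty\|\ge\frac{4^{|\mathcal U|+T_{\rm F}-1}}{10J|\mathcal U|}.
\end{equation*}
In particular, $\|\nabla L_T-\nabla L_\infty\|\ge4^{T-1}/(10T)$ with probability at least $4/5$ for every $T\ge2$.
\item Suppose that $T_{\rm P}=0$ or $T_{\rm F}=0$. If $\E\|\overline G-\nabla L_\infty\|^2\le\varepsilon^2$ for some $\varepsilon\in(0,1/2]$, then $J|\mathcal U|\ge4^{1/\varepsilon}/25$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $u_t$ and $e_t$ be independent standard Gaussians, and let $y_t=\bar y+e_t$ for a constant $\bar y$ chosen below. The network has neurons $x^1,\dots,x^{2\nu},x^*$. With $v:=\sum_iC_ix^i$, its dynamics are
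\begin{equation*}
x^i_{t+1}=\tanh(v_t+u_t+w_i+\theta_1),\quad x^*_{t+1}=\tanh(u_t+\theta_2).
\end{equation*}
The output is $v_t+\theta_3x^*_t$, and the loss is the squared output error. We work at $\theta=(0,1,1)$, with $\Theta$ a cube around this point. Changing $u_0$ by $-\Delta v_0$ cancels any state perturbation after two steps, and a large input resets the state. All four assumptions therefore hold.

\emph{Choice of weights.}
Let the numbers $\tanh w_i$ be $\pm a_1,\dots,\pm a_\nu$, with distinct $a_j\in(0,1)$. Give the two neurons of each pair the same weight $C_i$. By the addition formula for $\tanh$, we have $v_{t+1}=R(\tanh(v_t+u_t))$, where $R(\tau)$ can be any linear combination of the functions $\tau/(1-a_j^2\tau^2)$. By partial fractions, we may take
\begin{equation*}
R(\tau)=\frac{\mathsf T(\tau)}{\prod_{j=1}^\nu(1-a_j^2\tau^2)},
\end{equation*}
where $\mathsf T$ is the Chebyshev polynomial of odd degree $2\nu-1$. The substitution $\tau=\cos\varphi$ gives
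\begin{equation*}
\int_{-1}^1|\mathsf T'|^{-1/2}d\tau\le(2\nu-1)^{-1/2}\int_0^\pi(\sin\varphi)^{-1/2}d\varphi.
\end{equation*}
As the $a_j$ tend to zero, $R\to\mathsf T$ in $C^2[-1,1]$. The zeros of $\mathsf T'$ are simple and interior, so $\int|R'|^{-1/2}\to\int|\mathsf T'|^{-1/2}$. Taking $\nu$ large and then the $a_j$ small, we obtain $|R|\le2$ and make $\int|R'|^{-1/2}$ as small as we wish.

Let $S_t:=\partial v_{t+1}/\partial v_t=R'(\tanh\zeta)\sech^2\zeta$, where $\zeta=v_t+u_t$. Since $|v_t|\le2$, the conditional density of $\zeta$ times $\cosh^3\zeta$ is bounded by an absolute constant $c_1$. Substituting $\tau=\tanh\zeta$, we can thus fix the weights so that
\begin{equation*}
\E\bigl[|S_t|^{-1/2}\,\big|\,\text{past}\bigr]\le c_1\int_{-1}^1|R'|^{-1/2}d\tau\le\frac1{22}.
\end{equation*}
By Markov's inequality, $|S_a\cdots S_{a+j-1}|<4^j$ has probability at most $11^{-j}$. With probability at least $9/10$, we therefore have
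\begin{equation}\label{eq:expand}
|S_a\cdots S_{a+j-1}|\ge4^j\quad\text{for all }j\ge1.
\end{equation}

\emph{Statement 1).}
Consider one of the contexts, and note that $s-a=|\mathcal U|+T_{\rm F}-1\ge1$. The first component of $\overline G$ is affine in $e_s$ with coefficient $-2Z/(J|\mathcal U|)$, where
\begin{equation*}
Z:=\sum_{t=a}^{\min\{b,s-1\}}S_t\cdots S_{s-1}.
\end{equation*}
On the event \eqref{eq:expand}, factoring out the first term gives
\begin{equation*}
|Z|\ge4^{s-a}\Bigl(1-\sum_{j\ge1}4^{-j}\Bigr)=\tfrac23\,4^{s-a}.
\end{equation*}
Condition on all variables except $e_s$. On \eqref{eq:expand}, the claimed bound can fail only if $e_s$ lies in a certain interval of length at most $3/20$. This has probability below $0.06$, and $0.9\cdot0.94>4/5$.

\emph{Statement 2).}
The contributions $\hat g_t$ are affine in $\bar y$. In the third component, the part depending on $\bar y$ is $-2\bar y\hat x_t^*$. It vanishes for $t=r$ and has mean $-2\bar ym_3$ for $t>r$, where $m_3:=\E\tanh(u_0+1)>0$. In the second component, this part vanishes for $t=s$ and has mean $-2\bar ym_2$ for $t<s$, where $m_2:=\E\sech^2(u_0+1)>0$. By \eqref{eq:turnpike}, the corresponding parts of $\nabla L_\infty$ are $-2\bar ym_3$ and $-2\bar ym_2$.

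For $\bar y=0$, Corollary~\ref{cor:update} bounds the bias by $c_2/|\mathcal U|$ for some constant $c_2$. If $T_{\rm P}=0$, the offset $\bar y$ adds $2\bar ym_3/|\mathcal U|$ to the third component of the bias. If $T_{\rm F}=0$, it adds $2\bar ym_2/|\mathcal U|$ to the second. Choose $\bar y$ with $2\bar y\min\{m_2,m_3\}\ge c_2+1$. In either case, the bias of $\overline G$ is then at least $1/|\mathcal U|$.

A mean-square error of at most $\varepsilon^2$ thus forces $|\mathcal U|\ge1/\varepsilon\ge2$. Statement 1) now gives $\varepsilon\ge\sqrt{4/5}\cdot4^{1/\varepsilon-1}/(10J|\mathcal U|)$. Together with $\varepsilon\le1/2$, this proves the claim.
\end{proof}

For the same network, \eqref{eq:mse} achieves accuracy $\varepsilon$ with polynomially many samples, using $|\mathcal U|=1$ and extensions $T_{\rm P}=T_{\rm F}$ of order $\log(1/\varepsilon)$. Separating the update interval from its context, as proposed in \cite{SM}, thus reduces the cost of gradient estimation from exponential to polynomial. Statement 1) also shows that more future context is not always better: in this example, it must be at most logarithmic in the amount of data.

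\section{Conclusion}

The two-sided gradient turnpike survives the loss of model stability when it is understood in the mean and referred to the gradient of the long-run loss. Stabilizability and resettability through the training input suffice, and tanh networks and GRUs with nondegenerate input weights have these properties for all recurrent weights. Projected TBPTT with logarithmic context then converges at a polynomial rate, even on parameter sets where the full-sequence gradient diverges.

The results require continuously distributed inputs, a data source with compact state space, and a compact parameter set. The constants and exponents come from compactness arguments and may be poor when resetting inputs are rare. We have not treated discrete inputs or models with unbounded states, such as LSTMs.

\end{document}
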